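\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{question}{Question}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Fewer Samples than Parameters for Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A shallow network with $m$ neurons and $d$ inputs has about $md$ parameters. This paper studies how many function values are needed to distinguish a given network from all other networks with $m$ neurons. Xia and Xu showed that $O(m^2d)$ values suffice for ReLU networks with distinct hyperplanes, and asked for the minimum. We prove that the minimum is of order $m+d$ whenever the weights are in general position. This holds for ReLU, the logistic sigmoid and the hyperbolic tangent, and for a class of analytic activations that includes softplus, GELU and SiLU. No regularization is used and the competing network is unrestricted: the interpolation equations, though far fewer than the unknowns, determine the function globally.

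For ReLU we also determine the order of the minimum for every configuration of weights and almost all biases. It is $d$ times the least number of linearly independent sets into which the weights can be partitioned.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
To single out an element of an $n$-dimensional linear space of functions, one needs $n$ function values. Knowing the element in advance does not help, since fewer linear equations always leave a line of solutions. It is natural to expect the same count for a nonlinear family with $n$ independent parameters. We show that for shallow neural networks this count is wrong by an unbounded factor.

Fix $d\ge2$, $m\ge1$ and an activation $\sigma:\R\to\R$. Let $V_m$ be the set of functions
\begin{equation}\label{eq:f}
f(x)=\sum_{k=1}^m s_k\,\sigma(\ell_k(x))+c,\qquad \ell_k(x)=\ip{a_k,x}+b_k,
\end{equation}
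with weights $a_k\in\R^d$, biases $b_k\in\R$ and coefficients $s_k,c\in\R$.

\begin{defi}\label{def:app}
A set $\X\subseteq\R^d$ is \emph{appropriate} for $f\in V_m$ if every $g\in V_m$ that agrees with $f$ on $\X$ agrees with $f$ on $\R^d$. We write $\tau(f)$ for the least cardinality of such a set.
\end{defi}

The term is due to Xia and Xu \cite{XX}. For $\sigma(t)=\mathrm{ReLU}(t)=\max\{t,0\}$ and $m\geq 2$, they proved that no finite set is appropriate for all irreducible networks at once. They also proved that a network with distinct hyperplanes $\{\ell_k=0\}$ has an appropriate set of $(2m+2)md$ points, chosen in terms of the network. They left open the following question for ReLU. It makes equal sense for other activations.

\begin{question}\label{Q}
How small can an appropriate set for a given network be?
\end{question}

In \cite{XX} the competitor $g$ is required to be irreducible. Our upper bounds do not need this restriction. Our lower bounds use arbitrarily small perturbations of $f$, which are irreducible for the activations treated in \cite{XX}. For those activations the results therefore hold under either convention.

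\subsection{Our Contribution}
We say that the weights have \emph{full spark} if any $\min\{m,d\}$ of them are linearly independent. This holds for almost all weights and places no restriction on the ratio $m/d$.

\subsubsection{Shallow ReLU Networks}
Theorem \ref{th:relu} shows that $\tau(f)$ is of order $m+d$ for every ReLU network with full spark weights. When $m=d$, a network with about $d^2$ parameters is thus determined by $O(d)$ values, compared with $O(d^3)$ in \cite{XX}. Theorem \ref{th:all} answers Question \ref{Q} up to absolute constants for arbitrary weights and almost all biases.

\subsubsection{Shallow Analytic Networks}
Theorem \ref{th:an} gives the same order $m+d$ for the sigmoid, $\tanh$ and several other analytic activations. The saving therefore does not come from the kink of ReLU.

The upper bounds share one idea. First, $O(m)$ samples on a line match the neurons of any competitor with those of $f$, and fix their coefficients. Each neuron remains free to tilt about the line, which leaves $m(d-1)$ unknowns. We then construct a single linear combination of samples that is a sum of $m$ terms, one for each neuron, such that each term has a strict global maximum at the correct tilt. One equation then forces all the tilts at once. Few points are needed because one point can serve about $d/4$ neurons.

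\subsection{Related Works}

\subsubsection{Finite Samples for Identifiability}
Identification from the whole function goes back to Sussmann \cite{Su} for $\tanh$; for ReLU see \cite{SG,GM} and their references. For an analytic family with $q$ parameters, Sontag \cite{So} proved that $2q+1$ generic samples distinguish all members. Sarangi et al.\ \cite{Sa} obtain this count for analytic networks. They reduce it to the order of the width when all hidden activations are observed, whereas we observe one scalar per point. Stable sampling of $\tanh$ networks is studied in \cite{GT}, and rank conditions for local identifiability of ReLU networks from a sample are given in \cite{BMB}. We know of no earlier published result that identifies a typical network, among all networks of its width, from fewer scalar values than it has degrees of freedom.

\subsubsection{Interpolation for Shallow Networks}
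For generic data, the interpolating parameters of an overparameterized smooth network form a manifold of positive dimension, if they exist \cite{Co}. Our samples are deliberately not generic. The memorization constructions of Baum \cite{Ba} and Bubeck et al.\ \cite{BELM} pass one hyperplane through $d$ data points. We use the dual incidence and place one point on many hyperplanes.

\subsubsection{Teaching Sets and Dual Certificates}
An appropriate set is a teaching set in the sense of Goldman and Kearns \cite{GK}. Small training sets have also been designed for particular learning rules, such as regularized linear learners \cite{LZ} and gradient training of two-layer networks \cite{KNT}. There the rule selects one model among many that fit the data. Here no second function in $V_m$ may fit the data.

Proving uniqueness by means of a function that peaks at the true atoms is the dual certificate method of super-resolution \cite{dCG,CF}. The use of $2m+2$ points on a line for ReLU networks is taken from \cite{XX}.

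\section{Main Results}

Throughout, the network to be identified satisfies $s_k\ne0$ and $a_k\neq0$ for all $k$. Nothing is assumed about its competitors.

\subsection{Shallow ReLU Network}

\begin{theorem}\label{th:relu}
Let $\sigma=\mathrm{ReLU}$, and let $f$ in \eqref{eq:f} have full spark weights. Then
\[
\max\{m,d\}<\tau(f)\le 60(m+d).
\]
\end{theorem}
\begin{proof} See Section \ref{sec:relu}. \end{proof}

For arbitrary weights, let $\alpha$ be the least number of parts in a partition of $\{1,\dots,m\}$ such that the weights in each part are linearly independent. The Rado--Horn theorem \cite{Ho,Ra} states that
\begin{equation}\label{eq:RH}
\alpha=\max_{K\ne\emptyset}\left\lceil\frac{\#K}{\rank(a_k)_{k\in K}}\right\rceil .
\end{equation}

\begin{theorem}\label{th:all}
There is an absolute constant $C$ with the following property. Let $\sigma=\mathrm{ReLU}$, and fix any nonzero $a_1,\dots,a_m\in\R^d$. For almost all $(b_1,\dots,b_m)$, every network \eqref{eq:f} with these weights and biases and with nonzero $s_k$ satisfies
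\[
\tfrac12(d+1)\,\alpha\le\tau(f)\le C\,d\,\alpha .
\]
\end{theorem}
\begin{proof} See Section \ref{sec:all}. \end{proof}

\begin{remark}
If the weights are in general position inside a subspace of dimension $\rho$, then $\alpha=\lceil m/\rho\rceil$. The order of $\tau(f)$ thus ranges from $m+d$ for generic weights to $md$ for parallel weights. Low-dimensional structure makes a network more expensive to single out.
\end{remark}

\begin{remark}
Some exceptional biases must be excluded. Suppose that $f$ contains the terms $s\sigma(\ell)+s'\sigma(-\ell)=(s+s')\sigma(\ell)-s'\ell$. On any finite set, $\ell$ agrees with $\sigma(\ell+B)-B$ for large $B$. Hence no finite set is appropriate for $f$.
\end{remark}

\begin{remark}
A bound linear in the number of neurons is special to one hidden layer. By \cite[Theorem 3.1]{YSJ}, ReLU networks with two hidden layers of widths $n_1,n_2$ interpolate arbitrary values at any $4\lfloor n_1/4\rfloor\lfloor n_2/4\rfloor$ distinct points. No smaller set determines a network in that architecture, since one could prescribe a wrong value at one more point.
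\end{remark}

\subsection{Shallow Analytic Network}

\begin{defi}\label{def:peak}
A real analytic function $\sigma:\R\to\R$ is \emph{peaked} if, for some $r\in\{1,2\}$, the derivative $\varphi=\sigma^{(r)}$ has the following properties:
\begin{enumerate}[{\rm (i)}]
\item $\varphi$ is even, $\varphi''(0)<0$, and $|\varphi(t)|<\varphi(0)$ for $t\ne0$;
\item $\varphi$, $\varphi'$ and $\varphi''$ tend to $0$ at $\pm\infty$;
\item the functions $t\mapsto\varphi(\gamma t+\beta)$, for $\gamma>0$ and $\beta\in\R$, are linearly independent.
\end{enumerate}
\end{defi}

Lemma \ref{lem:examples} shows that the logistic sigmoid, $\tanh$, $\arctan$, $\mathrm{erf}$, softplus, GELU and SiLU are peaked.

\begin{theorem}\label{th:an}
Let $\sigma$ be peaked, and let $f$ in \eqref{eq:f} have full spark weights. Then
\[
\max\{m,d\}<\tau(f)\le 60(m+d).
\]
\end{theorem}
\begin{proof} See Section \ref{sec:an}. \end{proof}

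\begin{remark}
As in \cite[Theorem 2.3]{XX}, the points are chosen with knowledge of $f$. They certify a network; they are not a query strategy for an unknown one. This dependence is necessary. For the sigmoid or $\tanh$, fix a set of at most $m(d+2)$ points. The analytic map from the $m(d+2)+1$ parameters to the sampled values has locally constant rank almost everywhere, so its fibres there have positive dimension. By \cite{Su}, an irreducible network has only finitely many parameterizations. The fixed set is therefore appropriate for almost no network.
\end{remark}

\begin{remark}
We have not optimized the constants, and the proof of Theorem \ref{th:an} gives no explicit bound on the norms of the sample points. The analogue of Theorem \ref{th:all} for analytic activations remains open.
\end{remark}

\section{Proof of Theorem \ref{th:relu}}\label{sec:relu}

We first describe the point configurations used in all three proofs. Let $\HH_k=\{\ell_k=0\}$, $1\le k\le m$, be distinct hyperplanes with normals $a_k$, and let $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$. For a list of points $y_1,\dots,y_N$, with repetitions allowed, put
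\[
S_j=\{k: y_j\in\HH_k\},\qquad J_k=\{j:y_j\in\HH_k\}.
\]

\begin{defi}\label{def:mark}
The list is a \emph{marking} of $(\HH_k,\epsilon_k)_{k=1}^m$ if:
\begin{enumerate}[{\rm (i)}]
\item for each $j$, the vectors $(a_k)_{k\in S_j}$ are linearly independent, and there is $\omega_j\in\{\pm1\}$ with $\epsilon_k=\omega_j$ for all $k\in S_j$;
\item every hyperplane other than $\HH_1,\dots,\HH_m$ contains $y_j$ for fewer than $\min_k\#J_k$ indices $j$.
\end{enumerate}
\end{defi}

Call a line $\LL=u+\R v$ \emph{transversal} if it meets each $\HH_k$ in a single point $p_k$ and these points are distinct. Almost all lines are transversal. Let $E$ be the vector space of affine functions vanishing on $\LL$.

\begin{lem}\label{lem:rigid}
Fix a marking, a transversal line and an index $k$.
\begin{enumerate}[{\rm (a)}]
\item If a nonzero affine function vanishes at $p_k$ and at $y_j$ for all $j\in Z$, where $\#Z\ge\#J_k$, then its zero set is $\HH_k$ and $Z=J_k$.
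\item If $\eta\in E$ vanishes at $y_j$ for all $j\in J_k$, then $\eta=0$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a) the zero set is a hyperplane. By Definition \ref{def:mark}(ii) it is one of the $\HH_i$, and only $\HH_k$ contains $p_k$. Hence $Z\subseteq J_k$, and equality follows by cardinality. In (b), a nonzero $\eta$ would have zero set $\HH_k$ by (a), but $\HH_k$ does not contain $\LL$.
\end{proof}

For an index set $S$ with linearly independent normals, put $F_S=\bigcap_{k\in S}\HH_k$, with $F_\emptyset=\R^d$. This is a nonempty affine subspace. An affine function vanishes on $F_S$ exactly when it is a linear combination of the $\ell_k$ with $k\in S$.

We use two standard facts about semialgebraic sets \cite{BCR}. Projection does not increase dimension, and the dimension of a set is at most that of its projection plus the largest dimension of a fibre.

\begin{lem}\label{lem:generic}
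Let $F_1,\dots,F_N$ be nonempty affine subspaces of $\R^d$. For almost all $(y_j)\in\prod_jF_j$, every hyperplane $\HH$ satisfies
\[
\#\{j: y_j\in\HH\}\le d+\#\{j:F_j\subseteq\HH\}.
\]
\end{lem}
\begin{proof}
Fix a set $J$ of $d+1$ indices. Consider the semialgebraic set of pairs $(\HH,(y_j))$ with $y_j\in\HH$ and $F_j\not\subseteq\HH$ for all $j\in J$. Hyperplanes form a family of dimension $d$. The fibre over each hyperplane is empty or has codimension $d+1$ in $\prod_j F_j$. The projection of this set to $\prod_jF_j$ therefore has measure zero. Discard these projections for all $J$.
\end{proof}

\begin{lem}\label{lem:mark}
If the normals have full spark, then for any biases and signs there is a marking with $N\le18m+12d$.
\end{lem}
\begin{proof}
Partition $\{1,\dots,m\}$ into groups of at most $\lfloor d/2\rfloor$ indices, with $\epsilon_k$ constant on each group. Since $\lfloor d/2\rfloor\ge d/3$, at most $3m/d+2$ groups are needed.

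Choose $q$ with $d<2^q\le2d$. In a group $K$, label the indices by distinct nonzero vectors $\kappa_k\in\mathbb F_2^q$. Form the blocks of the Hadamard design,
\[
\{k\in K:\kappa_k\cdot w=1\},\qquad w\in\mathbb F_2^q,
\]
and list each of them $\lfloor4d/2^q\rfloor+1$ times. This gives $M$ blocks per group, where $4d<M\le6d$. Each index of $K$ lies in $M/2$ blocks, and each pair of indices of $K$ lies in $M/4$.

Let $S_1,\dots,S_N$ be the blocks of all groups, so that $N\le18m+12d$. For $k\notin S_j$, full spark gives $F_{S_j}\not\subseteq\HH_k$, because $\#S_j+1\le d$. We can therefore choose $y_j\in F_{S_j}$ so that the conclusion of Lemma \ref{lem:generic} holds and $y_j\in\HH_k$ only for $k\in S_j$. Then Definition \ref{def:mark}(i) holds, and $\#J_k=M/2$ for all $k$.

Let $\HH=\{\lambda=0\}$ be a hyperplane other than the $\HH_k$. If $F_{S_j}\subseteq\HH$, then $\lambda$ is a combination of the $\ell_k$ with support $T\subseteq S_j$ and $\#T\ge2$. The set $T$ does not depend on $j$, since the union of two blocks has at most $d$ elements and hence independent normals. Thus $\HH$ contains $F_{S_j}$ for at most $M/4$ indices $j$. It therefore contains at most $d+M/4<M/2$ of the listed points.
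\end{proof}

The next lemma is the one-dimensional step of \cite{XX}. We include a proof.

\begin{lem}\label{lem:line}
Let $\phi:\R\to\R$ be continuous and piecewise affine with exactly $m$ breakpoints $t_1<\dots<t_m$. Choose $z_1<\dots<z_{2m+2}$ with $z_{2k}<t_k<z_{2k+1}$. If a continuous piecewise affine function $\tilde\phi$ has at most $m$ breakpoints and agrees with $\phi$ at all $z_i$, then $\tilde\phi=\phi$.
\end{lem}
\begin{proof}
No three consecutive points $(z_i,\phi(z_i))$ are collinear. So $\tilde\phi$ has a breakpoint in each of the $m$ disjoint intervals $(z_{2k-1},z_{2k+1})$, and in each of the $m$ disjoint intervals $(z_{2k},z_{2k+2})$. Its $k$-th breakpoint therefore lies in $(z_{2k},z_{2k+1})$. Each affine piece of $\tilde\phi$ then agrees with the corresponding piece of $\phi$ at two points.
\end{proof}

\begin{lem}\label{lem:cert}
Let $f$ be a ReLU network with distinct hyperplanes $\HH_k$. If $(\HH_k,\sign s_k)_{k=1}^m$ has a marking of length $N$, then $\tau(f)\le3N+2m+d+3$.
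\end{lem}
\begin{proof}
Fix a transversal line $\LL=u+\R v$. Using $\sigma(t)=(|t|+t)/2$ and rescaling the $\ell_k$, write
\[
f=\sum_{k=1}^mc_k|\ell_k|+A,\qquad \ell_k(u+tv)=t-t_k,
\]
where $A$ is affine and $\sign c_k=\sign s_k=:\epsilon_k$.

\textbf{Step 1: A score for each neuron.}
For each $k$ and each nonempty $Z\subseteq\{1,\dots,N\}$, the set
\[
\big\{\big((\ell_k+\eta)(y_j)\big)_{j\in Z}:\eta\in E\big\}
\]
is an affine subspace of $\R^Z$. If it misses the origin, it has positive distance from the origin in the maximum norm. Choose $\delta>0$ smaller than all these distances and all nonzero numbers $|\ell_k(y_j)|$. Put $h(t)=\max\{1-|t|,0\}$ and
\[
\Phi_k(\eta)=\epsilon_k\sum_{j=1}^N\omega_j\,h\Big(\frac{(\ell_k+\eta)(y_j)}{\delta}\Big),\qquad\eta\in E.
\]
Then $\Phi_k(0)=\#J_k$. We claim that
\begin{equation}\label{eq:max}
\Phi_k(\eta)<\Phi_k(0)\qquad\text{for all }\eta\ne0.
\end{equation}

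Suppose that $\Phi_k(\eta)\ge\#J_k$, and let $Z=\{j:|(\ell_k+\eta)(y_j)|<\delta\}$. Since $0\le h\le1$, we have $\#Z\ge\#J_k$. By the choice of $\delta$, some $\ell_k+\tilde\eta$ with $\tilde\eta\in E$ vanishes at all $y_j$ with $j\in Z$. This function is nonzero and vanishes at $p_k$, so $Z=J_k$ by Lemma \ref{lem:rigid}(a). Every term with $j\in J_k$ must now equal $1$, which means $\eta(y_j)=0$. Lemma \ref{lem:rigid}(b) gives $\eta=0$, proving \eqref{eq:max}.

\textbf{Step 2: The sample set.}
Let $\X$ consist of:
\begin{enumerate}[(i)]
\item the $2m+2$ points of $\LL$ given by Lemma \ref{lem:line} for $f|_\LL$;
\item the points $y_j$ and $y_j\pm\delta v$, for $1\le j\le N$;
\item $d+1$ affinely independent points.
\end{enumerate}
Let $g\in V_m$ agree with $f$ on $\X$. By Lemma \ref{lem:line}, $g=f$ on $\LL$. Each neuron of $g$ produces at most one breakpoint on $\LL$, so the neurons of $g$ correspond bijectively to $t_1,\dots,t_m$. Comparing the jumps in slope, we obtain
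\[
g=\sum_{k=1}^mc_k|\ell_k+\eta_k|+A',\qquad \eta_k\in E,\quad A'\text{ affine}.
\]
The identity $|t+\delta|-2|t|+|t-\delta|=2\delta\,h(t/\delta)$ gives
\[
\frac1{2\delta}\sum_{j=1}^N\omega_j\big(g(y_j+\delta v)-2g(y_j)+g(y_j-\delta v)\big)=\sum_{k=1}^m|c_k|\,\Phi_k(\eta_k).
\]
The left side is unchanged when $g$ is replaced by $f$, so it equals $\sum_k|c_k|\Phi_k(0)$. By \eqref{eq:max}, every $\eta_k$ is zero. Thus $g-f$ is affine, and the points in (iii) give $g=f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:relu}]
Since $d\ge2$, full spark makes the hyperplanes distinct. Lemmas \ref{lem:mark} and \ref{lem:cert} give $\tau(f)\le56m+37d+3\le60(m+d)$.

For the lower bound, the functions $1,\sigma(\ell_1),\dots,\sigma(\ell_m)$ are linearly independent, because their kinks lie on distinct hyperplanes. If $\#\X\le m$, some nontrivial combination of them vanishes on $\X$. Adding a small multiple of it to $f$ gives a different function in $V_m$ with the same samples.

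If $\#\X\le d$, some nonzero affine function $\eta$ vanishes on $\X$. Replacing $\ell_1$ by $\ell_1+\theta\eta$ preserves the samples. For small $\theta\ne0$ it changes the function, since $\sigma'(\ell_1)\,\eta$ is nonzero at some point.
\end{proof}

\section{Proof of Theorem \ref{th:all}}\label{sec:all}

Without full spark, one hyperplane may contain subspaces $F_S$ that come from several groups. The first lemma limits the number of such groups. The second supplies blocks that compensate for them.

\begin{lem}\label{lem:bias}
Fix nonzero $a_1,\dots,a_m$. For almost all $b\in\R^m$ the following hold.
\begin{enumerate}[{\rm (a)}]
\item Hyperplanes $\HH_k$ with a common point have linearly independent normals.
\item Let $T_0,\dots,T_t$ be pairwise disjoint nonempty index sets, each with linearly independent normals, and let $\#T_0=t$. Then no hyperplane contains all of $F_{T_0},\dots,F_{T_t}$.
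\end{enumerate}
\end{lem}
\begin{proof}
For (a), fix one nontrivial relation $\sum_{k\in K}\gamma_ka_k=0$ for each dependent set $K$. A common point of these hyperplanes forces $\sum_{k\in K}\gamma_kb_k=0$, which fails for almost all $b$.

For (b), fix the sets $T_i$ and consider the semialgebraic set of pairs $(b,\HH)$ that violate the assertion. The biases indexed by $T_0$ contribute $t$ dimensions. Given these, the hyperplanes containing $F_{T_0}$ form a family of dimension $t-1$.

Fix such a hyperplane $\{\ip{a,x}+\beta=0\}$. It contains $F_{T_i}$ only if $a=\sum_{k\in T_i}\gamma_ka_k$ and $\beta=\sum_{k\in T_i}\gamma_kb_k$. The $\gamma_k$ are determined by $a$ and are not all zero. Since $T_1,\dots,T_t$ are disjoint, this imposes $t$ independent equations on the remaining $m-t$ biases. The set of pairs thus has dimension at most $t+(t-1)+(m-2t)=m-1$, and its projection to $\R^m$ is null.
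\end{proof}

\begin{lem}\label{lem:design}
Every set $K$ with $\#K\le d$ has a list of $256d$ subsets such that each element lies in at least $9d$ of them, and each set of $t\ge2$ elements is contained in fewer than $8d/t$ of them.
\end{lem}
\begin{proof}
Put each element into each subset independently with probability $1/16$. By the Chernoff bound, a given element lies in fewer than $9d$ subsets with probability at most $\exp(-(7/16)^2\cdot8d)\le e^{-3d/2}$.

Fix $t\ge2$ elements and let $s=\lceil8d/t\rceil$. The probability that at least $s$ subsets contain all of them is at most
\[
\binom{256d}{s}16^{-ts}\le\big(32\,e\,t\,16^{-t}\big)^s\le(5/6)^{ts}\le(5/6)^{8d}<4^{-d}.
\]
The second inequality holds for $t=2$ because $e/4<25/36$, and then for larger $t$ by induction. There are at most $2^d$ subsets of $K$. The total failure probability is therefore at most $de^{-3d/2}+2^{-d}<1$.
\end{proof}

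\begin{proof}[Proof of Theorem \ref{th:all}]
Let $b$ be as in Lemma \ref{lem:bias}. By part (a), the hyperplanes $\HH_k$ are distinct.

\textbf{Step 1: The upper bound.}
Partition the indices into at most $2\alpha$ groups, each with independent weights and constant $\sign s_k$. Apply Lemma \ref{lem:design} to each group. This gives blocks $S_1,\dots,S_N$ with $N\le512d\alpha$. By Lemma \ref{lem:bias}(a), $F_{S_j}\not\subseteq\HH_k$ for $k\notin S_j$. Choose $y_j\in F_{S_j}$ as in Lemma \ref{lem:generic}, with $y_j\in\HH_k$ only for $k\in S_j$. Then Definition \ref{def:mark}(i) holds and $\#J_k\ge9d$.

Let $\HH=\{\lambda=0\}$ be a hyperplane other than the $\HH_k$. Call a group $K$ \emph{relevant} if $\lambda$ lies in the span of $(\ell_k)_{k\in K}$. In that case $\lambda$ has a unique support $T_K\subseteq K$, with $\#T_K\ge2$ and $F_{T_K}\subseteq\HH$. A block $S_j$ of the group $K$ satisfies $F_{S_j}\subseteq\HH$ only if $K$ is relevant and $T_K\subseteq S_j$.

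If there are relevant groups, let $t$ be the least value of $\#T_K$. By Lemma \ref{lem:bias}(b), at most $t$ groups are relevant. By Lemma \ref{lem:design}, each contributes fewer than $8d/t$ blocks. In all cases $\HH$ contains $F_{S_j}$ for fewer than $8d$ indices $j$, and hence fewer than $9d$ of the listed points. The list is therefore a marking. Since $m\le d\alpha$, Lemma \ref{lem:cert} gives $\tau(f)\le1600\,d\alpha$.

\textbf{Step 2: The lower bound.}
Let $K$ be a nonempty index set whose weights have rank $\rho$. Suppose that
\[
(\rho+1)\,\#\X<(d+1)\,\#K.
\]
We seek affine functions $(\eta_k)_{k\in K}$ such that, for each $x\in\X$,
\[
\eta_k(x)=0\ \text{ whenever }\ell_k(x)=0,\qquad \sum_{k\in K:\ \ell_k(x)>0}s_k\eta_k(x)=0 .
\]
By Lemma \ref{lem:bias}(a), each $x$ imposes at most $\rho+1$ homogeneous linear equations. There are $(d+1)\#K$ unknowns, so a nonzero solution exists.

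Put $\eta_k=0$ for $k\notin K$ and $g_\theta=\sum_ks_k\sigma(\ell_k+\theta\eta_k)+c$. For small $\theta>0$, the sign of every $\ell_k$ at every point of $\X$ is preserved, so $g_\theta=f$ on $\X$.

Suppose that $g_\theta=f$ everywhere. Then the two networks have the same kink hyperplanes, and for small $\theta$ this forces $\{\ell_k+\theta\eta_k=0\}=\HH_k$. Hence $\eta_k=\mu_k\ell_k$ for some scalars $\mu_k$, and $\sum_ks_k\mu_k\sigma(\ell_k)=0$. Linear independence gives $\mu_k=0$ for all $k$, a contradiction. We conclude that
\[
\tau(f)\ge\frac{(d+1)\,\#K}{\rho+1}.
\]
If $\alpha=1$, take $K$ to be a singleton. If $\alpha\ge2$, then \eqref{eq:RH} provides $K$ with $\#K\ge(\alpha-1)\rho+1\ge\alpha(\rho+1)/2$. In both cases $\tau(f)\ge(d+1)\alpha/2$.
\end{proof}

\section{Proof of Theorem \ref{th:an}}\label{sec:an}

\begin{lem}\label{lem:examples}
The logistic sigmoid, $\tanh$, $\arctan$, $\mathrm{erf}$, softplus, GELU and SiLU are peaked.
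\end{lem}
\begin{proof}
Here softplus is $\log(1+e^t)$, SiLU is $t/(1+e^{-t})$, and GELU is $t$ times the standard normal distribution function. Up to positive factors and dilations, $\varphi$ is given by the following table.
\[
\begin{array}{l|c|l}
\sigma&r&\varphi(t)\\\hline
\text{sigmoid},\ \tanh&1&\sech^2t\\
\arctan&1&(1+t^2)^{-1}\\
\text{softplus}&2&\sech^2t\\
\text{SiLU}&2&(1-t\tanh t)\sech^2t\\
\mathrm{erf}&1&e^{-t^2}\\
\text{GELU}&2&(1-t^2)e^{-t^2}
\end{array}
\]
Properties (i) and (ii) of Definition \ref{def:peak} are read off from the table. For SiLU and GELU use $|1-t\tanh t|<1+t^2\le\cosh^2t$ and $|1-t^2|<e^{t^2}$ for $t\ne0$.

For (iii), consider a combination of functions $\varphi(\gamma_it+\beta_i)$ with distinct pairs $(\gamma_i,\beta_i)$ and nonzero coefficients. In the first four rows, $\varphi$ is meromorphic, and its poles form a nonempty subset of $i\R\setminus\{0\}$. Take a term with the largest $\gamma_i$. Its poles nearest to the real axis are not poles of any other term, so the combination is nonzero. In the last two rows, take the terms with the smallest $\gamma_i$, and among them the one with the smallest $\beta_i$. It dominates all other terms as $t\to+\infty$.
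\end{proof}

In place of Lemma \ref{lem:line} we use the following result of Sontag; see also \cite[Theorem 1]{Sa}.

\begin{lem}[\cite{So}]\label{lem:sontag}
Let $P:\R^q\times\R\to\R$ be real analytic. There are $z_1,\dots,z_{2q+1}\in\R$ such that, for all $\theta,\theta'\in\R^q$, the equalities $P(\theta,z_i)=P(\theta',z_i)$ for all $i$ imply $P(\theta,\cdot)=P(\theta',\cdot)$.
\end{lem}

The analytic substitute for the function $h$ has a width that cannot be shrunk, and its tails never vanish. We deal with the width by dilating the marking. We then correct the effect of the tails exactly, by moving the points.

\begin{proof}[Proof of Theorem \ref{th:an}]
Let $r$ and $\varphi$ be as in Definition \ref{def:peak}. In this proof the notation of Section \ref{sec:relu} refers to the hyperplanes through the origin,
\[
\HH_k=\{x:\ip{a_k,x}=0\},
\]
while $\ell_k$ keeps its meaning in \eqref{eq:f}. These hyperplanes are distinct by full spark.

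\textbf{Step 1: The scores.}
Fix a transversal line $\LL=u+\R v$. Put $\gamma_k=\ip{a_k,v}\ne0$, $c_k=s_k\gamma_k^r$ and $\epsilon_k=\sign c_k$. Define
\[
\psi_k(t)=\int_{[-1/2,1/2]^r}\varphi\big(t+\gamma_k(\theta_1+\dots+\theta_r)\big)\,d\theta .
\]
This function is even and satisfies Definition \ref{def:peak}(ii). When $v$ is scaled down to $0$, $\psi_k$ converges to $\varphi$ uniformly, together with its first two derivatives. Shortening $v$ changes neither $\LL$ nor the signs $\epsilon_k$. We may therefore assume that
\begin{equation}\label{eq:psi}
\psi_k''(0)<0,\qquad|\psi_k(t)|<\psi_k(0)\quad\text{for }t\ne0.
\end{equation}
Write $\Delta g(x)=g(x+v/2)-g(x-v/2)$. If $\lambda$ is affine with $\Delta\lambda=\gamma_k$, then
\begin{equation}\label{eq:diff}
\Delta^r(\sigma\circ\lambda)=\gamma_k^r\cdot(\psi_k\circ\lambda).
\end{equation}

Take a marking $y_1,\dots,y_N$ of $(\HH_k,\epsilon_k)_{k=1}^m$ from Lemma \ref{lem:mark}. For $R>0$, $\eta\in E$ and $\zeta=(\zeta_j)\in(\R^d)^N$, put
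\[
\Phi_k^R(\eta,\zeta)=\epsilon_k\sum_{j=1}^N\omega_j\,\psi_k\Big(R\ip{a_k,y_j}+\ell_k(\zeta_j)+\eta(y_j+\zeta_j/R)\Big).
\]
For $j\notin J_k$ we have $\ip{a_k,y_j}\ne0$, and for $j\in J_k$ we have $\omega_j=\epsilon_k$. Hence, as $R\to\infty$, the function $\Phi_k^R$ converges in $C^2$ on compact sets to
\[
\Phi_k^\infty(\eta,\zeta)=\sum_{j\in J_k}\psi_k\big(\ell_k(\zeta_j)+\eta(y_j)\big).
\]

\textbf{Step 2: Making $\eta=0$ a critical point of every score.}
By Definition \ref{def:mark}(i), there is $\zeta^*$ with $\ell_k(\zeta_j^*)=0$ whenever $k\in S_j$. For $R\in(0,\infty]$ let
\[
G^R(\zeta)=\big(D_\eta\Phi_k^R(0,\zeta)\big)_{k=1}^m\in(E^*)^m,
\]
and let $e_j\in E^*$ denote evaluation at $y_j$. Since $\psi_k'(0)=0$, we have $G^\infty(\zeta^*)=0$. The differential of $G^\infty$ at $\zeta^*$ is
\[
\xi\longmapsto\Big(\psi_k''(0)\sum_{j\in J_k}\ip{a_k,\xi_j}\,e_j\Big)_{k=1}^m .
\]
This map is surjective. Indeed, the numbers $\ip{a_k,\xi_j}$ with $k\in S_j$ can be prescribed independently by Definition \ref{def:mark}(i), and $(e_j)_{j\in J_k}$ spans $E^*$ by Lemma \ref{lem:rigid}(b).

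Restrict to an affine subspace through $\zeta^*$ on which the differential is bijective. There $\zeta^*$ is a nondegenerate zero of $G^\infty$, so it persists under perturbations that are small in $C^1$. For all large $R$ we thus obtain $\zeta^R$ with
\begin{equation}\label{eq:crit}
G^R(\zeta^R)=0,\qquad\zeta^R\to\zeta^*\quad(R\to\infty).
\end{equation}

\textbf{Step 3: The critical point is the unique global maximum.}
We claim that, for all large $R$,
\begin{equation}\label{eq:max2}
\Phi_k^R(\eta,\zeta^R)<\Phi_k^R(0,\zeta^R)\qquad\text{for all $k$ and all }\eta\in E\setminus\{0\}.
\end{equation}
Otherwise there are an index $k$, a sequence $R\to\infty$ and nonzero $\eta_R\in E$ with
\begin{equation}\label{eq:contra}
\Phi_k^R(\eta_R,\zeta^R)\ge\Phi_k^R(0,\zeta^R).
\end{equation}
The right side tends to $\#J_k\cdot\psi_k(0)$. Fix a norm on affine functions. After passing to a subsequence, one of two cases occurs.

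\textit{Case 1: $\eta_R$ converges to some $\eta\in E$.} Then $\sum_{j\in J_k}\psi_k(\eta(y_j))\ge\#J_k\cdot\psi_k(0)$. By \eqref{eq:psi} and Lemma \ref{lem:rigid}(b), $\eta=0$. The Hessian of $\Phi_k^\infty(\cdot,\zeta^*)$ at $0$ is the negative definite form $\psi_k''(0)\sum_{j\in J_k}e_j^2$. For large $R$, the function $\Phi_k^R(\cdot,\zeta^R)$ is therefore strictly concave on a fixed ball about $0$. By \eqref{eq:crit}, its only maximum on this ball is at $0$. This contradicts \eqref{eq:contra}, since $0\ne\eta_R\to0$.

\textit{Case 2: $\|\eta_R\|\to\infty$.} Put
\[
\lambda_R(x)=R\ip{a_k,x}+b_k+\eta_R(x),\qquad y_j^R=y_j+\zeta_j^R/R .
\]
Then $y_j^R\to y_j$, and the argument of the $j$-th term of $\Phi_k^R(\eta_R,\zeta^R)$ is $\lambda_R(y_j^R)$. Passing to a further subsequence, we may assume that these arguments stay bounded for $j$ in a set $Z$, and tend to infinity in absolute value for $j\notin Z$. The upper limit of the left side of \eqref{eq:contra} is then at most $\#Z\cdot\psi_k(0)$. Hence $\#Z\ge\#J_k$.

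Since $\eta_R$ vanishes on $\LL$, we have $\lambda_R(p_k)=b_k$ and $\Delta\lambda_R=R\gamma_k$. In particular $\|\lambda_R\|\to\infty$. Any limit point of $\lambda_R/\|\lambda_R\|$ is therefore a nonzero affine function vanishing at $p_k$ and at all $y_j$ with $j\in Z$. Lemma \ref{lem:rigid}(a) gives $Z=J_k$.

For $j\in J_k$, it follows that $\eta_R(y_j^R)=\lambda_R(y_j^R)-\ell_k(\zeta_j^R)$ stays bounded. Any limit point of $\eta_R/\|\eta_R\|$ is thus a nonzero element of $E$ vanishing at all $y_j$ with $j\in J_k$. This contradicts Lemma \ref{lem:rigid}(b), and \eqref{eq:max2} is proved.

\textbf{Step 4: The sample set.}
On the dilated line $R\LL=Ru+\R v$ we have
\[
\ell_k(Ru+tv)=\gamma_kt+R\ip{a_k,u}+b_k .
\]
The ratios $\ip{a_k,u}/\gamma_k$ are distinct, because $\LL$ is transversal. Fix $R$ so large that \eqref{eq:max2} holds and these $m$ functions of $t$ have distinct zeros. Put $x_j=Ry_j+\zeta_j^R$. Let $\X$ consist of:
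\begin{enumerate}[(i)]
\item the $6m+3$ points $Ru+z_iv$, where the $z_i$ come from Lemma \ref{lem:sontag} applied to univariate networks with $m$ neurons, so that $q=3m+1$;
\item for each $j$, the $r+1\le3$ points that occur in $\Delta^rf(x_j)$;
\item $d+1$ affinely independent points.
\end{enumerate}
Then $\#\X\le60m+37d+4\le60(m+d)$.

Let $g\in V_m$ agree with $f$ on $\X$. By Lemma \ref{lem:sontag}, $g=f$ on $R\LL$. Differentiating $r$ times gives
\[
\frac{d^r}{dt^r}\,g(Ru+tv)=\sum_{k=1}^mc_k\,\varphi\big(\ell_k(Ru+tv)\big).
\]
The $m$ terms on the right have distinct centres and nonzero coefficients. By Definition \ref{def:peak}(iii) and the evenness of $\varphi$, the $m$ neurons of $g$ can be numbered so that the $k$-th affine function restricts to $\pm\ell_k$ on $R\LL$, and the $k$-th neuron contributes exactly the $k$-th term.

Evenness of $\varphi$ also shows that $\sigma(-t)-(-1)^r\sigma(t)$ is a polynomial of degree less than $r$. Removing the minus signs in this way, we obtain
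\[
g(x)=\sum_{k=1}^ms_k\,\sigma\big(\ell_k(x)+\eta_k(x/R)\big)+A(x),\qquad\eta_k\in E,
\]
where $A$ is a polynomial of degree less than $r$. Now \eqref{eq:diff} yields
\[
\sum_{j=1}^N\omega_j\,\Delta^rg(x_j)=\sum_{k=1}^m|c_k|\,\Phi_k^R(\eta_k,\zeta^R).
\]
The left side is unchanged when $g$ is replaced by $f$, so it equals $\sum_k|c_k|\Phi_k^R(0,\zeta^R)$. By \eqref{eq:max2}, every $\eta_k$ is zero. Thus $g-f$ is affine, and the points in (iii) give $g=f$.

\textbf{Step 5: The lower bound.}
Restricting to $R\LL$ and differentiating $r$ times shows that $1,\sigma(\ell_1),\dots,\sigma(\ell_m)$ are linearly independent. For nonzero affine $\eta$, the analytic function $\sigma'(\ell_1)\,\eta$ does not vanish identically. The two perturbations in the proof of Theorem \ref{th:relu} therefore apply without change, and give $\tau(f)>\max\{m,d\}$.
\end{proof}

\end{document}
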